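# Counting with Intensities: The Latent Dimension Needed to Control Hyperedge Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An intensity-driven hypergraph generator draws low-rank intensities, samples Poisson counts, and includes each node whose count is positive. We ask how many latent dimensions it needs to produce hyperedges of the right size, when the distribution of hyperedge embeddings is unrestricted. On $n$ nodes with balanced degrees, $o(n)$ dimensions fit sizes no better than a Poisson mixture. For hyperedges of one fixed size, the total variation error then stays above $0.63$. The cause is the threshold of one interaction. If membership requires $q\le\log n$ interactions, the dimension necessary and sufficient for all distributions on hyperedges of size at most $d\le n^{1-\tau}$ is, up to constants,
$$\min\{n,\ d\,(q+\log d)^2\,n^{2/q}/q\}.$$
For fixed $d$, a threshold of two therefore gains nothing in order, while a threshold of three gives $n^{2/3}$. We also determine the rate for every larger $q$, and the exact dimension at which the error can be made arbitrarily small.

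## 1 Introduction

Hyperedge size is the first feature that separates a hypergraph from a graph, and a generator should reproduce it. HYVINT (Hong, Xu, and Yu 2026) combines a diffusion model for hyperedge embeddings with the Bernoulli–Poisson link (Zhou 2015). It matches node degrees well, but its reported size error exceeds that of the best baseline on two of three data sets, once by a factor above ten. We ask whether a better sampler could correct sizes at a small latent dimension, and if not, what dimension is required. Three lines of work bear on this question.

**Representations with a Sigmoid Link.** Other latent hypergraph models decode through a sigmoid (Wu et al. 2025; Li et al. 2026). For that link, $2d+1$ dimensions represent all sets of size at most $d$. The underlying polynomial construction appears in Alon, Frankl, and Rödl (1985). Chanpuriya et al. (2020) used it for graph embeddings, and Grivas, Vergari, and Lopez (2024) used a version for multi-label outputs.

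**Limits of Graph Generators.** Seshadhri et al. (2020) show that low-dimensional dot-product models cannot produce many triangles on low-degree vertices. Chanpuriya et al. (2021) bound the triangle counts of edge-independent models by the overlap between samples. These results concern one product distribution on the edges of a graph.

**Approximate Rank and Widths.** Alon (2009) bounds the rank of a perturbed identity matrix by combining entrywise powers with a trace inequality. The scale $n^{2/q}$ is familiar from Kolmogorov widths in $\ell_q^n$ (Gluskin 1983). These are the closest mathematical antecedents of our rate.

However, none of these results answers the question. The sigmoid construction uses large negative scores, which intensities cannot supply. A generator with a free embedding distribution is an arbitrary mixture of product distributions. Width bounds concern two-sided approximation, whereas the Poisson link saturates: members of one hyperedge can have intensities of entirely different magnitudes.

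For intuition, consider a collection of three-author papers. Independent incidences give exactly three authors reliably only if the embedding has already selected them. Each must have a large intensity, and the intensities of all other researchers must have a small *sum*. If authorship requires $q$ interactions, only the sum of their $q$-th powers must be small. We turn this observation into matching bounds. Our contributions are the following:

- We prove a phase transition at dimension $n^{\min(1,2/q)}$. Below it, every target with balanced degrees has error at least the distance from its size distribution to the Poisson mixtures.
- We determine the required dimension up to constants, jointly in $n$, $d$ and $q$. The lower bounds allow signed factors, and the constructions use nonnegative ones.
- We identify the dimension needed for vanishing error with a combinatorial order dimension. It equals $n-1$ for the complete $d$-uniform hypergraph with $2\le d\le n/2$.

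## 2 Methodology

### 2.1 Preliminaries

A random hyperedge is a random set $E\subseteq[n]$. Its law is *$d$-uniform* if $|E|=d$ almost surely, and $U_{n,d}$ denotes the uniform law on $d$-sets. We write $d_{\rm TV}$ for total variation distance. Logarithms are natural. For an integer $q\ge1$, set
$$\phi_q(\lambda)=\mathbb P\{\mathrm{Poisson}(\lambda)\ge q\},\qquad \gamma=\min(1,2/q).$$
For $\lambda\in\mathbb R_+^n$, let $Q_\lambda$ be the law that includes each node $i$ independently with probability $p_i=\phi_q(\lambda_i)$.

### 2.2 The Framework of Threshold Generators

A *generator of dimension $K$* consists of a matrix $W\in\mathbb R^{n\times K}$, with rows $w_i^\top$, and a random vector $R\in\mathbb R^K$ such that $WR\ge0$ almost surely. It generates the law
$$Q=\mathbb E\,Q_{WR}.$$
Its *intensity vectors* are the vectors $Wr$ with $r$ in the support of $R$. Let $\mathcal G_{K,q}$ be the class of generated laws, and let $\mathcal G^+_{K,q}$ be the subclass with $W\ge0$ and $R\ge0$. Both classes increase with $K$.

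**Remark 2.1.** Algorithm 1 of Hong, Xu, and Yu (2026) samples from a law in $\mathcal G^+_{K,1}$, with $w_i=\widehat\alpha_{v_i}\widehat{\boldsymbol\theta}_{v_i}$ and $R=\rho^*\boldsymbol\beta^*$. Our lower bounds therefore hold for every training set, variational fit and diffusion model. Their evaluation also discards hyperedges with fewer than two nodes. To cover this step, we write $Q^{\ge h}$ for $Q$ conditioned on $|E|\ge h$, whenever that event has positive probability.

### 2.3 Constraints on Low-Rank Intensities

In low dimension, most nodes cannot be selected by any embedding of a small hyperedge.

**Proposition 2.2.** *Consider a generator of dimension $K$, and let $\kappa=K/n^\gamma$. There is a set $B$ of at most $\sqrt\kappa\,n$ nodes with the following property. For every $s\ge1$ and every intensity vector with $\sum_jp_j\le s$,*
$$p_i\le4\sqrt s\,\kappa^{1/4}\qquad\text{for all }i\notin B.$$

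A fixed hyperedge size, on the other hand, forces embeddings to select whole hyperedges.

**Proposition 2.3.** *Let $\mu$ be $d$-uniform, and let a generator satisfy $d_{\rm TV}(Q,\mu)\le\varepsilon$. For $0<\eta\le1/2$, let $\mathcal F_\eta$ be the family of sets $S$ such that $Q_\lambda(S)>1-\eta$ for some intensity vector $\lambda$. Then*
$$\mu(\mathcal F_\eta)\ge1-\varepsilon-2\varepsilon/\eta.$$

The next inequality limits how many sets can be selected. It extends Alon's argument from single coordinates to $d$-sets, and it needs no upper bound on the selected coordinates.

**Proposition 2.4.** *Let $\mathcal F$ be a family of $d$-sets, and let $k\ge1$ be an integer. Suppose that for each $S\in\mathcal F$ there is a vector $v^S=Wr_S$, positive on $S$, with*
$$\sum_{j\notin S}(v^S_j)^{2k}\le a,\qquad\sum_{i\in S}(v_i^S)^{-2k}\le b.$$
*Then*
$$|\mathcal F|\le\binom{K+kd-1}{kd}\cdot\min\Big\{e^{2\sqrt{ab}},\ \big(e^2\max(1,ab/d^2)\big)^d\Big\}.$$

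### 2.4 Hashing-based Construction of Embeddings

For the upper bounds, we assign an embedding $r_S$ to each set $S$ and take $R=r_S$ with $S\sim\mu$. Algorithm 1 is a Bloom filter (Bloom 1970) read through Poisson counts.

> **Algorithm 1: Nonnegative embeddings for threshold $q$**
>
> **Input:** $n,d,q,\varepsilon$.
>
> 1. Set $L=2q+2\log(2d/\varepsilon)$, $\ell=\lceil e^2L(2n/\varepsilon)^{1/q}\rceil$ and $A=\lceil\ell d/q\rceil$.
> 2. Split $K=\ell A$ coordinates into $\ell$ blocks of size $A$.
> 3. Independently for each node $i$ and each block, choose one coordinate uniformly. Let $w_i$ be the indicator of the coordinates chosen for $i$.
> 4. For $|S|\le d$, let $r_S$ equal $L/\ell$ on coordinates chosen by some member of $S$, and zero elsewhere.
>
> **Output:** $W$ and the map $S\mapsto r_S$.

For large thresholds, we combine hashing with the polynomial construction cited in Section 1.

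**Proposition 2.5.** *There are absolute constants $C,C_0$ such that the following holds for $0<\varepsilon<1$. Every law on sets of size at most $d$ is within total variation distance $\varepsilon$ of a law in $\mathcal G^+_{K,q}$ in each of these cases:*

1. *$K\ge n$;*
2. *$K\ge Cd\,(q+\log(2d/\varepsilon))^2(2n/\varepsilon)^{2/q}/q$;*
3. *$n\ge2/\varepsilon$, $q\ge C_0\log n$ and $K\ge Cd\,\big(1+\log n/\log(q/\log n)\big)$.*

The Supplementary Material contains the proofs of these propositions and of the theorems below.

## 3 Theoretical analysis

Fix an integer $h\ge0$. For $t>0$, let $\pi_t$ be the $\mathrm{Poisson}(t)$ law conditioned to be at least $h$, and let $\pi_0$ be the point mass at $h$. For a size law $\nu$, define
$$\Delta_h(\nu)=\inf\{d_{\rm TV}(\nu,\pi):\ \pi\text{ is a mixture of the }\pi_t\}.$$

**Theorem 3.1.** *Fix $q$ and $h$. Let $\mu_n$ be laws on subsets of $[n]$ of size at least $h$. Assume that their size laws converge to a probability law $\nu$, and that $\max_i\mu_n(i\in E)=O(1/n)$. For $K=K_n\ge1$, put*
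$$\mathrm{err}_n=\inf_{Q\in\mathcal G_{K,q}}d_{\rm TV}(Q^{\ge h},\mu_n).$$

1. *If $K=o(n^\gamma)$, then $\liminf\mathrm{err}_n\ge\Delta_h(\nu)$.*
2. *If, in addition, each $\mu_n$ is invariant under node permutations, then $\mathrm{err}_n\to\Delta_h(\nu)$. This limit is already attained with $K=1$.*
3. *If $K/n^\gamma\to\infty$ or $K\ge n$, then $\mathrm{err}_n\to0$.*

*The same statements hold for $\mathcal G^+_{K,q}$.*

For a $d$-uniform target and $h=0$, the error floor is $1-e^{-d}d^d/d!\ge1-1/e$. Under HYVINT's link, it persists for every $K=o(n)$. We next allow $d$ and $q$ to grow with $n$. Define
$$
\Phi(n,d,q)=\begin{cases}\min\Big\{n,\ \dfrac{d\,(q+\log d)^2}{q}\,n^{2/q}\Big\},&q\le\log n,\\[2ex] d\Big(1+\dfrac{\log n}{\log(eq/\log n)}\Big),&q>\log n.\end{cases}
$$
Let $K^{\rm unif}$ be the least $K\ge1$ for which some law in $\mathcal G_{K,q}$ is within $\varepsilon$ of $U_{n,d}$. Let $K^{\rm all}$ be the least $K\ge1$ for which every law on sets of size at most $d$ is within $\varepsilon$ of some law in $\mathcal G^+_{K,q}$.

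**Theorem 3.2.** *Fix $0<\varepsilon\le1/10$ and $0<\tau<1$. There are $c,C>0$, depending only on $\varepsilon$ and $\tau$, such that for all $n\ge3$, $1\le d\le n^{1-\tau}$ and $q\ge1$,*
$$c\,\Phi(n,d,q)\le K^{\rm unif}\le K^{\rm all}\le C\,\Phi(n,d,q).$$
*Moreover, for $q\in\{1,2\}$ and all $1\le d\le n$,*
$$K^{\rm unif}\ge ne^{-4/\sqrt d}-d+1.\tag{1}$$

Thus a target whose only structure is its size is already as hard as any target, up to constants. Signed factors gain at most a constant factor. For HYVINT's link, (1) gives $K^{\rm unif}=(1-o(1))n$ whenever $d\to\infty$ and $d=o(n)$.

Finally, we let the error tend to zero with $n$ fixed. For a family $\mathcal E$ of subsets of $[n]$, let $\operatorname{od}(\mathcal E)$ be the least number of linear orders on $[n]$ such that each member of $\mathcal E$ is a union of initial segments of these orders. This is the Ferrers, or biorder, dimension of the non-incidence relation (Doignon, Ducamp, and Falmagne 1984).

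**Theorem 3.3.** *Let $\mu$ be $d$-uniform with support $\mathcal E$, where $1\le d<n$. For every $q$,*
$$\inf_{Q\in\mathcal G^+_{K,q}}d_{\rm TV}(Q,\mu)=0\quad\Longleftrightarrow\quad K\ge\operatorname{od}(\mathcal E).$$
*For $\mu=U_{n,d}$ with $2\le d\le n/2$, the condition is $K\ge n-1$.*

The combinatorial value $n-1$ is a case of a theorem of Dushnik (1950), and we include a short proof. The savings from a higher threshold therefore depend on accepting a positive error.

## 4 Examples

**Error floors.** For balanced targets and $K=o(n)$, HYVINT's decoder has asymptotic error at least $1-2e^{-2}\approx0.729$ on pairs and $1-\frac92e^{-3}\approx0.776$ on triples. If outputs with fewer than two nodes are discarded, our floor for pairs becomes zero. For triples it becomes
$$1-\sup_{t>0}\frac{t^3/6}{e^t-1-t}\approx0.695.$$

**Capacity by threshold.** Table 1 specializes Theorems 3.2 and 3.3 to $U_{n,d}$ with fixed $d\ge2$.

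| Threshold $q$ | Error at most $1/10$ | Arbitrarily small error |
|---|---|---|
| $1$ (HYVINT) or $2$ | $\Theta(n)$ | $n-1$ |
| $3$ | $\Theta(n^{2/3})$ | $n-1$ |
| $4$ | $\Theta(n^{1/2})$ | $n-1$ |
| $\lceil\log n\rceil$ | $\Theta(\log n)$ | $n-1$ |
| $n$ | $\Theta(1)$ | $n-1$ |

*Table 1: Required dimension with nonnegative factors.*

**Other decoders.** A sigmoid applied to the scores $t\big(\frac12-\prod_{i\in S}(j-i)^2\big)$, $j\in[n]$, selects $S$ as $t\to\infty$. It thus achieves arbitrarily small error in dimension $2d+1$. Decoders that condition on an exact cardinality, including a variant tested by Hong, Xu, and Yu (2026), also lie outside our lower bounds.

## 5 Conclusion

We have determined the latent dimension that a Poisson-threshold generator needs to control hyperedge size. With a threshold of one or two, it is linear in the number of nodes, however flexible the embedding sampler is. Higher thresholds reduce it at the rate $\Phi$ while keeping nonnegative factors and the interpretation through interaction counts. These results concern what the models can represent. They do not account numerically for the size errors measured on particular data sets, and we have not trained generators with $q>1$.

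## References

Alon, N. 2009. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18.

Alon, N.; Frankl, P.; and Rödl, V. 1985. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.

Bloom, B. H. 1970. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM* 13.

Chanpuriya, S.; Musco, C.; Sotiropoulos, K.; and Tsourakakis, C. 2020. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*.

Chanpuriya, S.; Musco, C.; Sotiropoulos, K.; and Tsourakakis, C. 2021. On the power of edge independent graph models. *NeurIPS*.

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. *ITCS*.

Doignon, J.-P.; Ducamp, A.; and Falmagne, J.-C. 1984. On realizable biorders and the biorder dimension of a relation. *Journal of Mathematical Psychology* 28.

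Dushnik, B. 1950. Concerning a certain set of arrangements. *Proceedings of the AMS* 1.

Gluskin, E. D. 1983. Norms of random matrices and widths of finite-dimensional sets. *Matematicheskii Sbornik* 120.

Grivas, A.; Vergari, A.; and Lopez, A. 2024. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. *AAAI*.

Hong, X.; Xu, S.; and Yu, Z. 2026. HYVINT: Intensity-driven hypergraph generation with variational embeddings. arXiv:2605.16836.

Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10.

Li, Z.; Wu, S.; Xu, G.; and Zhu, J. 2026. Hypergraph representation learning with hyperlink random effects. arXiv:2610.04640.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory A* 13.

Seshadhri, C.; Sharma, A.; Stolman, A.; and Goel, A. 2020. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS* 117.

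Wu, S.; Yang, J.; Xu, G.; and Zhu, J. 2025. Denoising diffused embeddings: a generative approach for hypergraphs. arXiv:2501.01541.

Zhou, M. 2015. Infinite edge partition models for overlapping community detection and link prediction. *AISTATS*.

## Supplementary Material

### A.1 Bounds on the Link

We have $\phi_q(\lambda)=\mathbb P(G_q\le\lambda)$, where $G_q\sim\mathrm{Gamma}(q,1)$. Define $m_q$ by $\phi_q(m_q)=1/2$. Markov's inequality gives $m_q\le2q$. The function
$$\frac{\phi_q(\lambda)}{\lambda^q}=\frac1{(q-1)!}\int_0^1u^{q-1}e^{-\lambda u}\,du$$
is decreasing, so
$$\phi_q(\lambda)\le\lambda^q/q!\quad(\lambda\ge0),\qquad(\lambda/m_q)^q\le2\phi_q(\lambda)\quad(0\le\lambda\le m_q).\tag{2}$$
Let $N\sim\mathrm{Poisson}(\lambda)$. Markov's inequality for $N$ and $2^{-N}$, together with $\mathbb P(N=0)=e^{-\lambda}$, gives
$$\phi_q(\lambda)\le\lambda/q,\qquad e^{-\lambda}\le1-\phi_q(\lambda)\le2^qe^{-\lambda/2}.\tag{3}$$

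### A.2 Proof of Proposition 2.2

We use the reweighting lemma of Cohen et al. (2015). For each $\chi>0$, there are a set $B$ with $|B|\le K/\chi$ and weights $\omega\in[0,1]^n$, equal to one outside $B$, such that
$$\omega_iv_i^2\le\chi\sum_j\omega_jv_j^2\qquad\text{for all }i\text{ and all }v=Wr.\tag{4}$$

Here is a proof. For $\zeta>0$, put
$$l_i(\omega)=\omega_iw_i^\top\Big(\sum_j\omega_jw_jw_j^\top+\zeta I\Big)^{-1}w_i.$$
These functions are continuous and sum to at most $K$. Raising $\omega_i$ does not raise $l_j$ for $j\ne i$. Maximize $\sum_i\omega_i$ over the nonempty compact set $\{\omega\in[0,1]^n:\max_il_i\le\chi\}$. At a maximizer, $\omega_i<1$ implies $l_i=\chi$, so there are at most $K/\chi$ such indices. Cauchy–Schwarz gives (4) with the extra term $\chi\zeta\|r\|^2$. Now let $\zeta\to0$ along a sequence on which the exceptional set is constant and the weights converge.

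Take $\chi=\sqrt\kappa\,n^{\gamma-1}$, so that $|B|\le\sqrt\kappa\,n$. We may assume $4s\sqrt\kappa\le1$, since otherwise the asserted bound exceeds one.

Let $v=\lambda/m_q$ and $T=\{j:v_j>1\}$. Each node of $T$ has $p_j>1/2$. Hence $|T|\le2s$ and $\chi|T|\le1/2$. Summing (4) over $T$ gives
$$\sum_j\omega_jv_j^2\le2\sum_{j\notin T}v_j^2.$$
By (2), $\sum_{j\notin T}v_j^q\le2s$. It follows that $\sum_{j\notin T}v_j^2\le2sn^{1-\gamma}$, using $v_j\le1$ if $q\le2$ and Hölder's inequality if $q>2$.

For $i\notin B$, (4) now yields $v_i^2\le4s\chi n^{1-\gamma}=4s\sqrt\kappa$. Finally, $p_i\le\lambda_i/q\le2v_i$. ∎

### A.3 Proof of Proposition 2.3

Let $M(\lambda)=\prod_i\max(p_i,1-p_i)$ be the largest atom of $Q_\lambda$. Considering the parity of $|E|$ gives
$$M(\lambda)\ge\prod_i|1-2p_i|=\big|\mathbb E_{Q_\lambda}(-1)^{|E|}\big|\ge1-2Q_\lambda(|E|\ne d).$$
Since $Q(|E|\ne d)\le\varepsilon$, the variable $M=M(WR)$ satisfies $\mathbb E(1-M)\le2\varepsilon$. Therefore
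$$Q(\mathcal F_\eta)\ge\mathbb E\big[M\,\mathbf 1\{M>1-\eta\}\big]\ge\mathbb E\big[1-(1-M)/\eta\big]\ge1-2\varepsilon/\eta.$$
Replacing $Q$ by $\mu$ costs at most $\varepsilon$. ∎

### A.4 Proof of Proposition 2.4

Assume $\mathcal F$ is nonempty, and define a matrix indexed by $\mathcal F\times\mathcal F$:
$$H_{S,T}=\frac{\prod_{j\in T}(v_j^S)^k}{\prod_{i\in S}(v_i^S)^k}.$$
For fixed $T$, the numerator is a homogeneous polynomial of degree $kd$ in $r_S\in\mathbb R^K$. The denominator only rescales rows. Thus $\operatorname{rank}H\le\binom{K+kd-1}{kd}$. Also, $\operatorname{tr}H=|\mathcal F|$.

The factors indexed by $S\cap T$ cancel, so large coordinates on $S$ can only decrease $|H_{S,T}|$. Group the sets $T$ by $u=|T\setminus S|=|S\setminus T|$. The $u$-th elementary symmetric polynomial of nonnegative numbers with sum at most $x$ is at most $x^u/u!$. Hence
$$\sum_TH_{S,T}^2\le Z:=\sum_{u=0}^d\frac{(ab)^u}{(u!)^2}.$$
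The inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2$ gives $|\mathcal F|\le Z\operatorname{rank}H$.

To bound $Z$, use $\sum_u(x^u/u!)^2\le e^{2x}$. With $x=\sqrt{ab}$, this gives $Z\le e^{2\sqrt{ab}}$. With $x=d$, it gives $Z\le\max(1,ab/d^2)^de^{2d}$. ∎

### A.5 Proof of Proposition 2.5

It suffices to give a random construction for which each fixed $S$, $|S|\le d$, is decoded incorrectly with probability at most $\varepsilon$. Averaging over $S\sim\mu$ then yields one realization with $\mathbb P(E\ne S)\le\varepsilon$, and this coupling bounds the total variation distance.

**Case 1.** Take $W=I_n$ and $r_S=t\mathbf 1_S$ with $t$ large.

**Case 2.** Use Algorithm 1. Each member of $S$ has intensity $L$. By (3), it is omitted with probability at most $2^qe^{-L/2}\le\varepsilon/(2d)$.

A node $j\notin S$ has intensity $LX/\ell$, where $X$ counts the blocks in which it shares a coordinate with $S$. The blocks are independent, and each contributes with probability at most $d/A\le q/\ell$. Hence $\mathbb Ee^X\le e^{(e-1)q}\le e^{2q}$. By (2) and $X^q/q!\le e^X$,
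$$\mathbb E\,\phi_q(LX/\ell)\le(e^2L/\ell)^q\le\varepsilon/(2n).$$
A union bound gives total error at most $\varepsilon$. Since $\ell\ge q$, the dimension is $\ell A\le2\ell^2d/q$, as required.

**Case 3.** Set
$$t=\Big\lfloor\frac1{24}\log\frac q{128\log n}\Big\rfloor,\qquad\ell=\Big\lceil\frac{8\log n}t\Big\rceil,\qquad D=\min(d,3t),\qquad\delta=e^{-12t}.$$
Choose $C_0$ so that $t\ge5$. We use $\ell$ independent blocks, each built as follows.

Assign every node an independent uniform bucket among $\lceil d/t\rceil$ buckets, and an independent uniform position $x_i\in[0,1]$. Each bucket has $2D+1$ coordinates. In its own bucket, node $i$ has the Bernstein coordinates
$$\binom{2D}ux_i^u(1-x_i)^{2D-u},\qquad0\le u\le2D.$$
Its coordinates in the other buckets are zero. A block has at most $14d$ coordinates.

If a bucket contains more than $D$ members of $S$, give it the polynomial $1$. Otherwise give it
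$$1-\prod_{i\in S\text{ in the bucket}}(x-x_i)^2.$$
These polynomials have nonnegative Bernstein coefficients in degree $2D$. Indeed, each of $x-x_i$ and $1$ is a combination of $x$ and $1-x$ with coefficients in $[-1,1]$. A product of $2D$ such factors therefore has Bernstein coefficients in $[-1,1]$.

Use the coefficient vectors as the block's part of $r_S$. A node's score in the block is then its bucket's polynomial evaluated at its position. All scores lie in $[0,1]$, and members of $S$ score $1$.

Fix $j\notin S$, and let $N$ count the members of $S$ in its bucket. This variable is binomial with mean at most $t$. So $\mathbb P(N>D)\le e^{-3t}\mathbb Ee^N\le e^{-t}$, where the probability is zero if $D=d$. Since $\int_0^1|x-y|^{-1/2}dy<3$ for $x\in[0,1]$, Markov's inequality also gives
$$\mathbb P\Big(\prod_{i\in S\text{ in the bucket}}(x_j-x_i)^2<\delta\Big)\le\delta^{1/4}\,\mathbb E3^N\le e^{-3t}e^{2t}=e^{-t}.$$
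Thus $j$ scores above $1-\delta$ with probability at most $2e^{-t}$. The probability that this happens in at least half of the blocks is at most
$$(8e^{-t})^{\ell/2}\le e^{-t\ell/4}\le n^{-2}.$$

Put $\xi=\delta/4$, and multiply $r_S$ by $q(1+\xi)/\ell$. Members have intensity $q(1+\xi)$. Outside the event just bounded, $j$ has intensity at most $q(1+\xi)(1-2\xi)\le q(1-\xi)$.

Chernoff's bound shows that $\mathbb P(G_q>q(1+\xi))$ and $\mathbb P(G_q\le q(1-\xi))$ are each at most $e^{-q\xi^2/4}$. This is at most $n^{-2}$ by the choice of $t$. The total error is at most $2/n\le\varepsilon$, and the dimension is at most $14d\ell$. ∎

### A.6 Proof of Theorem 3.1

We prove the lower bound for $\mathcal G_{K,q}$ and the upper bounds for $\mathcal G^+_{K,q}$.

**Part 1.** Fix $s\ge\max(8,2h)$, and take $B$ from Proposition 2.2. Here $\kappa\to0$, so $\mu_n(E\cap B\ne\emptyset)=O(\sqrt\kappa)=o(1)$. All $o(1)$ terms below are uniform over generators and intensity vectors.

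The law $Q^{\ge h}$ is a mixture of the laws $Q_\lambda^{\ge h}$. For $h\le k\le s/2$, put
$$f_\lambda(k)=Q_\lambda^{\ge h}(|E|=k,\ E\cap B=\emptyset).$$
We claim that there is a measurable choice $t(\lambda)\ge0$ with
$$\sum_{h\le k\le s/2}\big(f_\lambda(k)-\pi_{t(\lambda)}(k)\big)_+\le8/s+o(1).\tag{5}$$

Suppose first that $\sum_ip_i>s$. Chebyshev's inequality gives $Q_\lambda(|E|\le s/2)\le4/s\le1/2$. The conditioning event then has probability at least $1/2$, so $\sum_kf_\lambda(k)\le8/s$. Take $t(\lambda)=0$.

Now suppose that $\sum_ip_i\le s$, and let $N=|E\setminus B|$ under $Q_\lambda$. If $\mathbb P(N\ge h)=0$, then $f_\lambda=0$. Otherwise $f_\lambda(k)\le\mathbb P(N=k\mid N\ge h)$, because $N\le|E|$. There are two cases.

- If $\mathbb EN<1/s$, then $\mathbb P(N>h\mid N\ge h)\le\mathbb EN<1/s$. To see this, condition on the position of the $h$-th success and apply a union bound to the later trials. For $h=0$, apply it to all trials. Take $t(\lambda)=0$.
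- If $\mathbb EN\ge1/s$, take $t(\lambda)=\mathbb EN$. Le Cam's inequality (1960) bounds the total variation distance between $N$ and $\mathrm{Poisson}(\mathbb EN)$ by $\sum_{i\notin B}p_i^2$. This is at most $4s^{3/2}\kappa^{1/4}=o(1)$. The Poisson probability of $[h,\infty)$ is bounded below in terms of $s$ and $h$, so the conditioned laws also differ by $o(1)$.

This proves (5). Let $\pi$ be the corresponding mixture of the laws $\pi_{t(\lambda)}$, and let $\nu_n$ be the size law of $\mu_n$. Then
$$
\begin{aligned}
1-d_{\rm TV}(Q^{\ge h},\mu_n)&=\sum_S\min\{Q^{\ge h}(S),\mu_n(S)\}\\
&\le\mu_n(|E|>s/2)+\sum_k\min\{\pi(k),\nu_n(k)\}+8/s+o(1)\\
&\le\nu\big((s/2,\infty)\big)+1-\Delta_h(\nu)+8/s+o(1).
\end{aligned}
$$
Let $n\to\infty$ and then $s\to\infty$.

**Part 2.** The map $t\mapsto\pi_t$ is continuous in total variation on $[0,\infty)$. It therefore suffices to realize finite mixtures with positive parameters $t$.

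Take $W=\mathbf 1$, and let $R$ take the values $\phi_q^{-1}(t/n)$. Give each value probability proportional to its desired weight divided by $\mathbb P\{\mathrm{Binomial}(n,t/n)\ge h\}$. The size law of $Q^{\ge h}$ converges to the desired mixture. The distance between two permutation-invariant laws equals the distance between their size laws, so $\limsup\mathrm{err}_n\le\Delta_h(\nu)$.

**Part 3.** Fix a small $\varepsilon>0$, and choose $d$ with $\mu_n(|E|>d)\le\varepsilon$ for large $n$. Apply Case 1 or Case 2 of Proposition 2.5 to $\mu_n$ conditioned on $|E|\le d$. For large $n$, this gives $Q\in\mathcal G^+_{K,q}$ within $2\varepsilon$ of $\mu_n$. Conditioning on $|E|\ge h$ moves $Q$ by $Q(|E|<h)\le2\varepsilon$. ∎

### A.7 Proof of Theorem 3.2

Implicit constants depend only on $\varepsilon$ and $\tau$. Clearly $1\le K^{\rm unif}\le K^{\rm all}\le n$. For bounded $n$, the function $\Phi$ is bounded above and below uniformly in $d$ and $q$. We may therefore assume that $n$ is large, except in the proof of (1).

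**Upper bound.** For $q\le\log n$, use Cases 1 and 2 of Proposition 2.5. For $\log n<q<C_0\log n$, Case 2 gives dimension $O(d\log n)$, which is $O(\Phi)$. For larger $q$, use Case 3.

**Setup for the lower bound.** Let a generator of dimension $K$ be within $\varepsilon\le1/10$ of $U_{n,d}$. Proposition 2.3 with $\eta=1/2$ gives a family $\mathcal F$ of $d$-sets with $|\mathcal F|\ge\frac12\binom nd$. Each $S\in\mathcal F$ has an intensity vector $\lambda$ with $Q_\lambda(S)>1/2$. For this vector,
$$S=\{i:p_i>1/2\},\qquad\sum_{j\notin S}p_j+\sum_{i\in S}(1-p_i)\le\log2.$$
Write $v=\lambda/m_q$. By (2) and (3),
$$v_i>1>v_j\quad(i\in S,\ j\notin S),\qquad\sum_{j\notin S}v_j^q\le2,\qquad\sum_{i\in S}e^{-\lambda_i}\le1.\tag{6}$$
If $2k\ge q$, Proposition 2.4 applies with $a=2$ and $b=d$. It gives
$$\binom{K+kd-1}{kd}\ge\frac12e^{-2\sqrt{2d}}\binom nd\ge e^{-4\sqrt d}\binom nd.\tag{7}$$

**Thresholds $q\le2$.** Take $k=1$ in (7). Since $\binom Nd/\binom nd\le(N/n)^d$ for $d\le N\le n$, we obtain $K+d-1\ge ne^{-4/\sqrt d}$. This is (1). For $d\le n^{1-\tau}$ and large $n$, it gives $K\gtrsim n\ge\Phi$.

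**Thresholds $3\le q\le\frac13\log n$.** Put
$$\Gamma=\max\Big(1,\frac{\log d}{4q}\Big)\le d^{1/(4q)},\qquad g=\Gamma n^{1/q}.$$
Then $\Phi\asymp\min(n,qdg^2)$ and $e^6\le g^2\le n^{5/(2q)}$.

Let $1\le k\le q/2$. Hölder's inequality and (6) give
$$\sum_{j\notin S}v_j^{2k}\le2n^{1-2k/q}=:a.$$
By (6), at most $\sqrt d$ members of $S$ have $\lambda_i\le\frac12\log d$. The others have $v_i\ge\Gamma$, because $m_q\le2q$ and $v_i>1$. Since $\Gamma^{2k}\le\sqrt d$,
$$\sum_{i\in S}v_i^{-2k}\le\sqrt d+d\,\Gamma^{-2k}\le2d\,\Gamma^{-2k}=:b.$$
Thus $ab/d^2=4(n/d)g^{-2k}$. Use the second bound of Proposition 2.4, together with $|\mathcal F|\ge(n/(2d))^d$ and $8e^2<60$:
$$\Big(e\Big(1+\frac K{kd}\Big)\Big)^{kd}\ge\binom{K+kd-1}{kd}\ge\Big(\frac{\min(n/d,\ g^{2k})}{60}\Big)^d.$$
Taking roots and using $60e<164$, we get
$$1+\frac K{kd}\ge\frac1{164}\min\big\{(n/d)^{1/k},\ g^2\big\}.\tag{8}$$

If $\tau q<3$, take $k=1$. The minimum in (8) exceeds $328$ for large $n$, so $K\gtrsim\min(n,dg^2)$. As $q<3/\tau$, this is of order $\Phi$.

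If $\tau q\ge3$, take $k=\lfloor\tau q/3\rfloor\ge\tau q/6$. Then $g^{2k}\le n^\tau\le n/d$, so the minimum in (8) equals $g^2>328$. Hence $K\gtrsim qdg^2\gtrsim\Phi$.

**Thresholds $q>\frac13\log n$.** Take $k=q$ in (7). The left side is at most $(e(1+qd/K))^K$. The right side is at least $n^{\tau d/2}$ for large $n$. With $x=K/(d\log n)$ and $y=q/\log n$, this gives
$$x\log\big(e(1+y/x)\big)\ge\tau/2.$$
For $x\le1$, the left side is at most $x\log(e(1+y))+x\log(1/x)$, so one of these two terms is at least $\tau/4$. If the second is, or if $x>1$, then $x\gtrsim1$. In every case,
$$K\gtrsim\frac{d\log n}{\log(e(1+y))}.\tag{9}$$
This proves $K\gtrsim\Phi$ for $q\le\log n$.

For $q>\log n$, it remains to show $K\gtrsim d$. By (6), each member of $\mathcal F$ is the positivity set of a vector $v-\mathbf 1$ in a fixed space of dimension at most $K+1$. Such sets have VC dimension at most $K+1$. Sauer's lemma (1972) gives
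$$\frac12\binom nd\le|\mathcal F|\le\sum_{u\le K+1}\binom nu.$$
For large $n$ and $d\le n^{1-\tau}$, we have $\sum_{u<d}\binom nu<\frac12\binom nd$. Hence $K\ge\max(1,d-1)\ge d/2$. Together with (9), this gives $K\gtrsim\Phi$. ∎

### A.8 Proof of Theorem 3.3

**Sufficiency.** Take $K$ orders as in the definition of $\operatorname{od}(\mathcal E)$. Let $\sigma_k(i)$ be the position of $i$ in order $k$. Let $u_k(S)\ge0$ be the length of the longest initial segment of that order contained in $S$. Set
$$w_{ik}=t^{-\sigma_k(i)},\qquad(r_S)_k=t^{u_k(S)+1/2}.$$
As $t\to\infty$, the intensity $w_i^\top r_S$ tends to infinity if $i$ lies in one of these segments, and to zero otherwise. The union of the segments is $S$, so $Q_{Wr_S}(S)\to1$. Take $R=r_S$ with $S\sim\mu$.

**Necessity.** Choose $\eta\le1/2$ so small that $\phi_q^{-1}(1-\eta)>K\phi_q^{-1}(\eta)$. Take a nonnegative generator whose error $\varepsilon$ satisfies
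$$\varepsilon+2\varepsilon/\eta<\min_{S\in\mathcal E}\mu(S).$$
Proposition 2.3 gives $\mathcal E\subseteq\mathcal F_\eta$. So each $S\in\mathcal E$ has an intensity vector $\lambda=Wr$, with $r\ge0$, such that $\lambda_i>K\lambda_j$ for all $i\in S$ and $j\notin S$.

For each $k$, order the nodes by decreasing $w_{ik}$. Given $i\in S$, choose $k$ with $w_{ik}r_k\ge\lambda_i/K$. Then $w_{ik}r_k>\lambda_j\ge w_{jk}r_k$ for every $j\notin S$. The initial segment of order $k$ ending at $i$ therefore lies in $S$. This proves $\operatorname{od}(\mathcal E)\le K$.

**The complete hypergraph.** Fix a node $z$. For each $i\ne z$, take an order beginning with $i,z$. Every set with at least two nodes is a union of initial segments of these $n-1$ orders.

Suppose that $n-2$ orders suffice. Let $U$ be the set of nodes that are never first, and let $u=|U|\ge2$. In each order, move the nodes of $U$ directly behind the first node, keeping their relative order. The orders still suffice: nodes outside $U$ remain first somewhere, and nodes in $U$ only lose predecessors.

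If $u\ge d$, a $d$-subset of $U$ contains no nonempty initial segment, which is impossible. So $2\le u\le d-1\le n/2-1$.

Some $z\in U$ is second in at most $(n-2)/u$ orders. Let $T$ consist of the first nodes of those orders together with $U\setminus\{z\}$. In every order, a node of $T$ precedes $z$. Moreover,
$$|T|\le u-1+\frac{n-2}u\le\frac n2,$$
because the middle expression is convex in $u$ and equals $n/2$ at $u=2$ and at $u=n/2-1$. Hence some $d$-set contains $z$ and avoids $T$. This set is not a union of initial segments, a contradiction. ∎
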